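# Shortfall Risk Is the Only Convex Risk Measure with a Logarithmic Reduction to Expected Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a black-box expected risk minimizer are needed to minimize a risk measure, to accuracy $\epsilon$, over an arbitrary class of models. For utility-based shortfall risk (UBSR), bisection is known to succeed with $O(\log(1/\epsilon))$ calls. We prove a converse with an exponential gap: every other continuous law-invariant convex risk measure needs $\Omega(\epsilon^{-1/2})$ calls, even with randomization and arbitrary surrogate losses. The exponent is sharp. A second gap separates the mean and the entropic risk, which need one call, from all other UBSRs, which need $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ calls. We also show that bisection has optimal order exactly when the utility function is non-differentiable, and that a spectral risk measure needs only polynomially many calls exactly when it is a finite mixture of conditional values-at-risk.

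## 1 Introduction

Most learning procedures minimize an expected loss. A user who cares about large losses may prefer a risk measure such as conditional value-at-risk (CVaR) [16] or utility-based shortfall risk (UBSR) [7]. These are non-linear in the loss distribution. One way to minimize them is to call an existing learner several times, each time with a different transformation of the loss. Such a reduction applies to any model class, convex or not, and its cost is the number of models trained.

Ramaswamy and Prashanth [15] gave a reduction of this kind for UBSR. They treat the learner as a linear minimization oracle (LMO) over the achievable loss distributions. They show that UBSR is monotone along mixtures of distributions, and deduce that bisection has optimization error $O(2^{-T})$ after $T$ calls. Two questions follow. Which other risk measures can be minimized this cheaply? Is bisection optimal?

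We answer both questions for all law-invariant convex risk measures that satisfy a standard continuity condition. Our main result is a gap theorem: **either the risk measure is a UBSR, or every reduction needs $\Omega(\epsilon^{-1/2})$ calls.** No smoothness or parametric form is assumed. The table summarizes the results.

| Risk measure | Number of calls |
|---|---|
| Mean, entropic risk | $1$ |
| Other UBSR whose utility has a locally Hölder derivative | $\Theta\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)$ |
| UBSR with non-differentiable utility | $\Theta(\log(1/\epsilon))$ |
| **Any convex risk measure that is not a UBSR** | $\Omega(\epsilon^{-1/2})$ |
| Average of $k+1$ distinct entropic risks | $\Theta(\epsilon^{-k/2})$ |
| Average of $k$ distinct CVaRs with levels in $(0,1)$ | $\Theta(\epsilon^{-k})$ |
| Spectral risk with infinitely many levels | superpolynomial in $1/\epsilon$ |

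The gap comes from comparing two ways of averaging losses. A risk measure is convex under averaging of random variables, while the oracle is linear under mixing of distributions. For nearby smooth distributions, the two operations agree to second order. We use this to show that a sublevel set which is not convex under mixing has a boundary that is curved on a set of positive measure. Polynomially many good models can then be placed along this boundary so that each call exposes at most one of them.

**Related work.** Weber [20] and Delbaen et al. [4] characterized shortfall risk by convexity of its level sets under mixing. We use their theorem. It explains why bisection is tied to UBSR, but does not bound the cost of other algorithms. Reductions to cost-sensitive learning for non-linear classification metrics appear in [12]. Upper bounds with risk-neutral or linear oracles are known for mean-risk objectives [13], low-rank quasi-concave objectives [9] and optimized certainty equivalents [19]. The CVaR lower bounds in [11] concern stochastic oracles for convex problems and are statistical in nature, whereas our oracle is exact. The benefit of randomized decisions under a risk measure is studied in [3]. We are not aware of an earlier oracle lower bound that covers all convex risk measures other than UBSR.

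Our midpoint construction adapts the hiding sets of Kaibel and Weltge [10]. The exponent $k/2$ is familiar from polyhedral approximation of convex bodies [6]. For differentiable utilities we use a version of Dinkelbach's iteration [5], analyzed in the manner of Radzik [14]. Wang, Chen and Xia [18] recently found the deterministic minimax error for concave root finding and fractional programming. We compare with their result in Remark 3.

Section 2 fixes the class of risk measures. Section 3 defines the oracle model and states the gap theorem. Section 4 treats UBSR in detail. Section 5 contains the proofs, and Section 6 concludes.

## 2 Convex risk measures and UBSR

Let $\rho$ be a real-valued function of compactly supported distributions on $\mathbb R$. We identify a distribution with its CDF, and write $\rho(Z)=\rho(F)$ when $Z\sim F$. Random variables live on an atomless probability space. The following assumptions hold throughout.

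**(A1)** $\rho$ is a normalized convex risk measure. That is, $\rho(0)=0$, $\rho(Z+c)=\rho(Z)+c$ for $c\in\mathbb R$, $\rho(Z)\le\rho(Z')$ when $Z\le Z'$, and
$$\rho(\tau Z+(1-\tau)Z')\le\tau\rho(Z)+(1-\tau)\rho(Z')\qquad(0\le\tau\le1).$$

**(A2)** For each compact interval, $\rho$ is weakly continuous on the distributions supported in that interval.

Assumption (A1) implies $|\rho(Z)-\rho(Z')|\le\|Z-Z'\|_\infty$. Assumption (A2) is the usual Lebesgue property. It holds for all the named measures in the table, and excludes the essential supremum.

We reserve the following terms for mixtures. The measure $\rho$ is *quasi-convex* if $\rho(\tau F+(1-\tau)G)\le\max\{\rho(F),\rho(G)\}$ for all $F,G$ and $\tau\in[0,1]$. It is *quasi-concave* if the same mixture always has risk at least $\min\{\rho(F),\rho(G)\}$.

A UBSR has the form $\inf\{t:\mathbb E\,\ell(Z-t)\le\lambda\}$, where the utility function $\ell:\mathbb R\to\mathbb R$ is convex and non-decreasing, and $\lambda$ is interior to its range. Adding a constant to the risk does not affect minimization. We therefore normalize so that $\lambda=\ell(0)=0$, in which case $\ell(z)$ has the sign of $z$. For a compactly supported signed measure $F$, put
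$$L_F(t)=\int\ell(z-t)\,dF(z).$$
When $F$ is a distribution, $L_F$ is convex, non-increasing and takes both signs. Its unique zero is the UBSR of $F$, so
$$\rho(F)\le t\iff L_F(t)\le0,\qquad\rho(F)\ge t\iff L_F(t)\ge0.\tag{1}$$
In particular, a UBSR is both quasi-convex and quasi-concave.

We call $\rho$ *entropic* if $\rho(Z)=a^{-1}\log\mathbb Ee^{aZ}$ for some $a>0$, or if $\rho(Z)=\mathbb EZ$. These are the UBSRs with $\ell(z)=e^{az}-1$ and $\ell(z)=z$.

**Lemma 1 ([20, 4]).** *Suppose $\rho$ satisfies (A1) and (A2), and every level set $\{F:\rho(F)=r\}$ is convex under mixing. Then $\rho$ is a UBSR.*

This is the characterization in [4, Section 3]. By Propositions 2.4 and 2.5 there, (A2) places us in the case of a finite-valued utility function.

## 3 Oracle complexity of risk minimization

### 3.1 Linear minimization oracle

Let $\mathcal P_B$ be the set of distributions on $[0,B]$, and write $\langle\phi,F\rangle=\int\phi\,dF$. As in [15], a model class is represented by the set $\mathcal F$ of distributions of its losses $(Y-h(X))^2$.

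An *instance* is a finite non-empty set $\mathcal F\subset\mathcal P_B$ together with an LMO. The LMO is any rule that maps each bounded Borel function $\phi$ to an element of
$$\operatorname*{arg\,min}_{F\in\mathcal F}\ \langle\phi,F\rangle .$$
Every such $\mathcal F$ comes from a regression problem: take $X$ uniform on $(0,1)$, $Y=0$ and $h_F(x)=\sqrt{F^{-1}(x)}$.

A *reduction* knows $\rho$, $B$ and $\epsilon$, but not $\mathcal F$. It chooses its queries $\phi$ adaptively, may randomize, and observes each answer exactly. Its computation is unrestricted. It outputs one of the answers.

**Definition 1.** $N_\rho(\epsilon)$ is the least $n$ for which some reduction with at most $n$ calls outputs $\widehat F$ satisfying
$$\rho(\widehat F)\le\min_{F\in\mathcal F}\rho(F)+\epsilon$$
with probability at least $2/3$ on every instance. It is infinite if no such $n$ exists. The quantity $N^{\rm mix}_\rho(\epsilon)$ is defined in the same way, except that $\widehat F$ may be any mixture of the answers.

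We have $N_\rho^{\rm mix}\le N_\rho$, with equality when $\rho$ is quasi-concave. Both quantities are non-decreasing in $B$. Asymptotic notation refers to $\epsilon\to0$ with $\rho$ and $B$ fixed.

An LMO for $\mathcal F$ is also an LMO for its convex hull. Hence lower bounds on $N_\rho^{\rm mix}$ apply to the mixture-closed classes of [15]. Our upper bounds are deterministic and hold for every weakly compact $\mathcal F$.

### 3.2 The gap theorem

**Theorem 1.** *Suppose $\rho$ satisfies (A1) and (A2). Exactly one of the following cases occurs, and the stated bounds hold for every sufficiently large $B$.*

*(a) $\rho$ is entropic, and $N_\rho(\epsilon)=1$.*

*(b) $\rho$ is a UBSR that is not entropic, and*
$$\Omega\!\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)\le N_\rho(\epsilon)\le\lceil\log_2(B/\epsilon)\rceil .$$

*(c) $\rho$ is quasi-concave but is not a UBSR, and $\Omega(\epsilon^{-1/2})\le N_\rho(\epsilon)<\infty$.*

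*(d) $\rho$ is not quasi-concave, and $N_\rho(\epsilon)=\infty$ for all small $\epsilon$.*

*Proof.* See Section 5.1.

Thus $\rho$ is a UBSR if and only if $N_\rho(\epsilon)=o(\epsilon^{-1/2})$ for every $B$. We take $B$ large because the cases describe $\rho$ on all bounded losses, while $N_\rho$ sees only losses in $[0,B]$.

**Remark 1 (Role of convexity).** The gap fails without convexity in (A1). The functional $\min\{\mathbb EZ+1,\log\mathbb Ee^Z\}$ satisfies all our other assumptions and is minimized exactly with two calls. Yet its level sets are not convex. To see this, choose $Z\sim G$ with $\log\mathbb Ee^Z>\mathbb EZ+1=r$. Then $G$ and $\delta_r$ have risk $r$, while their midpoint has larger risk. The analogous comparison shows that $\max\{\mathbb EZ,\log\mathbb Ee^Z-1\}$ falls in case (d).

### 3.3 Lower bound from a peak

Case (c) follows from a more general result, which turns a single strict inequality into a polynomial lower bound.

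**Definition 2.** For $k\ge1$, let $\Delta=\{\theta\in\mathbb R_+^k:\sum_j\theta_j\le1\}$. Given $G_0,\dots,G_k\in\mathcal P_B$, write $G_\theta=G_0+\sum_{j=1}^k\theta_j(G_j-G_0)$. These distributions form a *$k$-peak* of $\rho$ if
$$\max_{\theta\in\Delta}\rho(G_\theta)>\max_{\theta\in\partial\Delta}\rho(G_\theta).$$

A $1$-peak exists precisely when $\rho$ fails to be quasi-convex on $\mathcal P_B$.

**Theorem 2.** *If $\rho$ satisfies (A1) and (A2) and has a $k$-peak in $\mathcal P_B$, then $N_\rho^{\rm mix}(\epsilon)=\Omega(\epsilon^{-k/2})$.*

*Proof.* See Section 5.2.

**Remark 2 (Stronger learners).** Theorem 2 also holds if the data distribution is known, the learner accepts any bounded loss $\psi(x,y,\hat y)$, and it returns the minimizing predictor itself. This includes reweighting and relabeling the examples. The hard classes consist of $O(\epsilon^{-k})$ deterministic predictors. The argument is given after Lemma 2.

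### 3.4 Sharpness and spectral risk measures

For $\alpha\in[0,1)$, recall from [16] that
$$\mathrm{CVaR}_\alpha(F)=\frac1{1-\alpha}\int_\alpha^1F^{-1}(u)\,du=\min_tC_\alpha(F,t),\qquad C_\alpha(F,t)=t+\frac{\int(z-t)_+\,dF(z)}{1-\alpha}.$$

**Theorem 3.** *Let $B>0$ and $k\ge1$.*

*(i) Let $\rho(Z)=\sum_{j=0}^kc_j\log\mathbb Ee^{a_jZ}$, where the $a_j>0$ are distinct, $c_j>0$ and $\sum_jc_ja_j=1$. Then $\rho$ has a $k$-peak, and $N_\rho(\epsilon)=\Theta(\epsilon^{-k/2})$.*

*(ii) Let $\rho=\int\mathrm{CVaR}_\alpha\,\mu(d\alpha)$ for a probability measure $\mu$ on $[0,1)$. If the support of $\mu$ has exactly $k$ points in $(0,1)$, then $N_\rho(\epsilon)=\Theta(\epsilon^{-k})$. If it has infinitely many, then $N_\rho(\epsilon)$ grows faster than every power of $1/\epsilon$.*

*Proof.* See Section 5.3.

Part (i) shows that the exponents in Theorem 1(c) and Theorem 2 cannot be increased.

## 4 UBSR optimization

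We now determine when bisection can be improved. The faster method uses the risk of the latest model as its next threshold.

> **Algorithm 1: Dinkelbach iteration for UBSR**
>
> 1. Set $t_1=B$.
> 2. For $n=1,\dots,T$: call the LMO with $\phi(z)=\ell(z-t_n)$, receive $F_n$, and set $t_{n+1}=\rho(F_n)$.
> 3. Return the answer with the smallest risk.

**Theorem 4.** *Let $\rho$ be a UBSR with utility function $\ell$.*

*(i) For $0<\epsilon<B$, bisection gives $N_\rho(\epsilon)\le\lceil\log_2(B/\epsilon)\rceil$.*

*(ii) If $\ell$ is differentiable, Algorithm 1 needs $o(\log(1/\epsilon))$ calls. If $\ell'$ is locally Hölder continuous, it needs $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ calls.*

*(iii) If $\rho$ is not entropic, then $N_\rho(\epsilon)=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ for all large $B$.*

*(iv) If $\ell$ fails to be differentiable at some point, then $N_\rho(\epsilon)=\Omega(\log(1/\epsilon))$ for all large $B$.*

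*Proof.* See Section 5.4.

The coherent UBSRs are the expectiles, given by $\ell(z)=\alpha z_+-(1-\alpha)(-z)_+$ with $1/2\le\alpha<1$ [20, 4]. Hence expectiles are the only coherent risk measures [1] in our class that need $o(\epsilon^{-1/2})$ calls for every $B$. For each of them except the mean, bisection has optimal order.

**Remark 3 (Comparison to existing bounds).** Part (i) is the exact-oracle form of the method in [15]. The Hölder rate in (ii) agrees with the minimax error $\exp(-n\log n+O(n))$ for concave root finding in [18]. The proof of (iii) shares with [18] the device of spending a fixed budget in $T$ equal portions. Their result does not apply directly here: the value function $t\mapsto\min_{F\in\mathcal F}L_F(t)$ need not be concave, and our reductions may randomize and query any $\phi$. Part (iv) shows that the answer can differ.

## 5 Proofs

### 5.1 Proof of Theorem 1

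Every UBSR is quasi-concave, so the four cases partition the risk measures. We may translate any finite family of compactly supported distributions into $\mathcal P_B$, for large $B$, without changing differences of risks.

In case (a), query $e^{az}$ or $z$. Case (b) is Theorem 4(i) and (iii).

In case (d), some mixture $H$ of distributions $F,G$ has $\rho(H)<\min\{\rho(F),\rho(G)\}$. On $\mathcal F=\{F,G,H\}$, the LMO can answer every query with $F$ or $G$. No reduction then succeeds for $\epsilon<\min\{\rho(F),\rho(G)\}-\rho(H)$.

In case (c), $\rho$ is not quasi-convex. Otherwise its level sets would be convex, and Lemma 1 would make it a UBSR. Thus it has a $1$-peak, and Theorem 2 gives the lower bound.

It remains to prove finiteness in case (c). For $F\in\mathcal P_B$, the set
$$K_F=\{G\in\mathcal P_B:\rho(G)\ge\rho(F)+\epsilon/2\}$$
is convex and weakly compact, and does not contain $F$. By separation, there is a continuous $\phi_F$ with $\langle\phi_F,F\rangle<\inf_{G\in K_F}\langle\phi_F,G\rangle$, where $\inf\emptyset=\infty$. Define
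$$O_F=\Big\{H\in\mathcal P_B:\ \langle\phi_F,H\rangle<\inf_{G\in K_F}\langle\phi_F,G\rangle,\ \ \rho(H)>\rho(F)-\epsilon/2\Big\}.$$
This is an open neighborhood of $F$. Take a finite subcover of $\mathcal P_B$ and query the corresponding functions. An optimal $F^*$ lies in one of these sets $O_F$. The answer to $\phi_F$ then lies outside $K_F$, so its risk is less than $\rho(F)+\epsilon/2<\rho(F^*)+\epsilon$. ∎

### 5.2 Proof of Theorem 2

We first give a sufficient condition for a lower bound.

**Lemma 2.** *Let $M\ge2$, and let $F_1,\dots,F_M\in\mathcal P_B$ have risk at most $r$. Suppose that $\rho(\sum_iw_iF_i)>r+\epsilon$ for every probability vector $w$ with $\max_iw_i\le1/2$. Then $N^{\rm mix}_\rho(\epsilon)\ge2M/3$.*

*Proof.* Call the distributions $(F_i+F_j)/2$, $i\ne j$, *decoys*. Instance $I$ consists of all decoys and $F_I$. Say that a query *exposes* $i$ if $F_i$ has strictly smaller expected loss than every decoy. The LMO returns $F_I$ when $I$ is exposed. Otherwise it returns the first minimizing decoy in a fixed order.

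A query exposes at most one index, since $F_i$ and $F_j$ cannot both beat their midpoint. Fix the random seed of an $n$-call reduction and run it with decoy answers only. At most $n$ indices are exposed. For every other $I$, the run on instance $I$ is identical, so its output is a mixture of decoys. Such a mixture has weights $w_i\le1/2$ and is not $\epsilon$-optimal. For uniformly random $I$, the success probability is therefore at most $n/M$. ∎

To obtain Remark 2, let $X$ be uniform on $(0,1)\times\{0,1\}$ and $Y=0$. Define
$$h_{ij}(u,0)=\sqrt{F_i^{-1}(u)},\qquad h_{ij}(u,1)=\sqrt{F_j^{-1}(u)}.$$
The squared loss of $h_{ij}$ has distribution $(F_i+F_j)/2$. For any $\psi$, the expectation of $\psi(X,Y,h_{ij}(X))$ has the form $A_i+A'_j$. Thus $h_{ii}$ and $h_{jj}$ cannot both be strictly better than each of $h_{ij}$ and $h_{ji}$. The proof above now applies to the classes $\{h_{ij}:i\ne j\}\cup\{h_{II}\}$.

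A function $f$ is *semiconcave* if $f-K|\cdot|^2$ is concave for some $K$. We use two classical facts about such functions on open convex subsets of $\mathbb R^k$ [2, Theorem A.2 and Lemma A.3].

- **Alexandrov's theorem.** The function $f$ has a second-order Taylor expansion almost everywhere.
- **Jensen's lemma.** If $f$ has a strict local minimum, then the points at which $f$ plus some linear function has a local minimum form a set of positive measure.

*Proof of Theorem 2.* Replacing $\rho(Z)$ by $\rho(BZ)/B$, we may assume $B=1$.

**Step 1: a smooth family of distributions.** The map $(\theta,G_0,\dots,G_k)\mapsto\rho(G_\theta)$ is uniformly continuous, by (A2) and compactness. Distributions with strictly positive polynomial densities on $[0,1]$ are weakly dense in $\mathcal P_1$. We may therefore assume that the distributions forming the peak have such densities. Choose $m\in(0,1/2]$ so that these densities lie in $[2m,1/(2m)]$.

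For $x=(\theta,s)\in D:=\Delta\times[0,m]$, define
$$H_x(z)=G_\theta(z)-sz(1-z)\quad(0\le z\le1),\qquad g(x)=\rho(H_x).$$
Each $H_x$ is a CDF with density in $[m,1/m]$, and $H_x$ is affine in $x$. Let $Q_x=H_x^{-1}$. Then $g(x)=\rho(Q_x(U))$ for a single uniform random variable $U$.

By the implicit function theorem, the first and second derivatives of $Q_x(u)$ in $x$ are bounded on $D\times[0,1]$. Hence, for some $K$ and all $\tau\in[0,1]$,
$$|Q_x-Q_y|\le K|x-y|,\qquad Q_{\tau x+(1-\tau)y}\le\tau Q_x+(1-\tau)Q_y+K\tau(1-\tau)|x-y|^2 .$$
By (A1), $g$ is $K$-Lipschitz and
$$g(\tau x+(1-\tau)y)\le\tau g(x)+(1-\tau)g(y)+K\tau(1-\tau)|x-y|^2.\tag{2}$$

We next bound the growth of $g$ in $s$ from below. The density bounds give
$$mu\le Q_x(u)\le u/m,\qquad m(1-u)\le1-Q_x(u)\le(1-u)/m .$$
Consequently, for all $x,y\in D$,
$$\partial_sQ_x(u)=\frac{Q_x(u)(1-Q_x(u))}{H_x'(Q_x(u))}\ge m^3u(1-u),\qquad|Q_x(u)-Q_y(u)|\le\frac{2u(1-u)}m .$$
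Let $y$ minimize $g$ on $D$, and write $g_{\min}=g(y)$. For $s'\le s$, put $\tau=m^4(s-s')/2\in[0,1]$. The last display implies
$$Q_{\theta,s'}\le Q_{\theta,s}-\tau(Q_{\theta,s}-Q_y)=(1-\tau)Q_{\theta,s}+\tau Q_y .$$
Monotonicity and convexity of $\rho$ now give
$$g(\theta,s)-g(\theta,s')\ge\frac{m^4}2(s-s')\big(g(\theta,s)-g_{\min}\big).\tag{3}$$
In particular, $g$ is non-decreasing in $s$.

**Step 2: a semiconcave level surface.** Let $r=\max_\theta g(\theta,0)$, attained at $\theta^*$. The peak condition gives $r>g_{\min}$, so $\beta:=m^4(r-g_{\min})/2>0$. It also gives an $s_0\in(0,m]$ such that $g(\theta,s_0)<r$ on $\partial\Delta$. Define
$$\sigma(\theta)=\max\{s\in[0,s_0]:g(\theta,s)\le r\}.$$
Then $\sigma=s_0$ on $\partial\Delta$, and $\sigma(\theta^*)=0$ by (3).

If $\sigma(\theta)<s\le s_0$, then $g(\theta,\sigma(\theta))=r$ by continuity, and $g(\theta,s)>r$. Thus (3) yields
$$\beta\,(s-\sigma(\theta))\le(g(\theta,s)-r)_+\qquad(0\le s\le s_0),\tag{4}$$
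the case $s\le\sigma(\theta)$ being trivial.

Taking $s=\sigma(\theta')$ in (4), and using $g(\theta',\sigma(\theta'))\le r$, shows that $\sigma$ is $K/\beta$-Lipschitz. Next apply (2) to the points $(\theta,\sigma(\theta))$ and $(\theta',\sigma(\theta'))$, and apply (4) at their convex combination. We obtain
$$\tau\sigma(\theta)+(1-\tau)\sigma(\theta')-\sigma(\tau\theta+(1-\tau)\theta')\le\frac K\beta\Big(1+\frac{K^2}{\beta^2}\Big)\tau(1-\tau)|\theta-\theta'|^2 .$$
Hence $\sigma$ is semiconcave.

**Step 3: curvature on a set of positive measure.** Put $a=s_0/4$. The function $\sigma(\theta)-a|\theta-\theta^*|^2$ vanishes at $\theta^*$ and is at least $s_0/2$ on $\partial\Delta$. It therefore has an interior minimizer $\hat\theta$. The semiconcave function
$$f(\theta)=\sigma(\theta)-a|\theta-\theta^*|^2+\tfrac a2|\theta-\hat\theta|^2$$
has a strict minimum at $\hat\theta$. By Jensen's lemma and Alexandrov's theorem, $f$ has a second-order expansion with positive semidefinite Hessian on a set $E_0$ of positive measure. At each $\theta\in E_0$, the function $\sigma$ thus has a quadratic Taylor polynomial $P_\theta$ with Hessian at least $aI$.

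Let $E_n$ consist of those $\theta\in E_0$ for which
$$|\sigma(\theta')-P_\theta(\theta')|\le\frac a{12}|\theta'-\theta|^2\quad\text{for all }\theta'\in\Delta\text{ with }|\theta'-\theta|\le1/n.\tag{5}$$
The sets $E_n$, $n\ge1$, cover $E_0$. Hence some $E_n$ contains a set $E$ of positive outer measure and diameter at most $1/n$. The set $E$ does not depend on $\epsilon$.

**Step 4: the hidden distributions.** Let $\theta_1,\dots,\theta_M$ be a maximal $\delta$-separated subset of $E$. The $\delta$-balls around these points cover $E$, so $M=\Theta(\delta^{-k})$. Set $F_i=H_{\theta_i,\sigma(\theta_i)}$, so that $\rho(F_i)\le r$.

For a probability vector $w$, write
$$\bar\theta=\sum_iw_i\theta_i,\qquad\bar s=\sum_iw_i\sigma(\theta_i),\qquad V=\sum_iw_i|\theta_i-\bar\theta|^2 .$$
Choose $j$ with $|\theta_j-\bar\theta|^2\le V$. The Hessian bound gives
$$\sum_iw_iP_{\theta_j}(\theta_i)-P_{\theta_j}(\bar\theta)\ge aV/2 .$$
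By (5), replacing $P_{\theta_j}$ with $\sigma$ changes the left side by at most
$$\frac a{12}\Big(\sum_iw_i|\theta_i-\theta_j|^2+|\bar\theta-\theta_j|^2\Big)=\frac a{12}\big(V+2|\bar\theta-\theta_j|^2\big)\le\frac{aV}4 .$$
Therefore $\bar s-\sigma(\bar\theta)\ge aV/4$. If $\max_iw_i\le1/2$, then
$$V=\frac12\sum_{i,i'}w_iw_{i'}|\theta_i-\theta_{i'}|^2\ge\frac{\delta^2}2\Big(1-\sum_iw_i^2\Big)\ge\frac{\delta^2}4 .$$
Since $\sum_iw_iF_i=H_{\bar\theta,\bar s}$, inequality (4) gives
$$\rho\Big(\sum_iw_iF_i\Big)\ge r+\frac{a\beta\delta^2}{16}.$$
Take $\delta^2=32\epsilon/(a\beta)$ and apply Lemma 2. ∎

### 5.3 Proof of Theorem 3

**Part (i).** Write $m_j(F)=\int e^{a_jz}\,dF$. The functions $1,e^{a_0z},\dots,e^{a_kz}$ are linearly independent on $[0,B]$. Hence the image of $\mathcal P_B$ under $(m_0,\dots,m_k)$ is a convex set with an interior point $m^*$.

On the hyperplane $\sum_jc_j(m_j-m_j^*)/m_j^*=0$, the strictly concave function $\sum_jc_j\log m_j$ has its unique maximum at $m^*$. Choose a small $k$-simplex in this hyperplane with barycenter $m^*$. Preimages of its vertices form a $k$-peak, and Theorem 2 gives the lower bound.

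For the upper bound, let $C=\sum_jc_j$ and $p_j=c_j/C$. For $\eta\in\mathbb R^{k+1}$ with $\eta_0=0$, define
$$R_\eta(F)=C\log\sum_jp_je^{-\eta_j}m_j(F)+\sum_jc_j\eta_j .$$
One LMO call minimizes $R_\eta$. With $\xi_j=\log m_j(F)-\eta_j$, Jensen's inequality and Hoeffding's lemma give
$$0\le R_\eta(F)-\rho(F)=C\Big(\log\sum_jp_je^{\xi_j}-\sum_jp_j\xi_j\Big)\le\frac C8\big(\max_j\xi_j-\min_j\xi_j\big)^2 .$$
The numbers $\log(m_j(F)/m_0(F))$ are bounded on $\mathcal P_B$. A fixed grid of $O(\delta^{-k})$ vectors $\eta$ therefore contains one for which $|\xi_j-\xi_0|\le\delta$ for all $j$ at an optimal $F^*$. The corresponding answer $F$ satisfies
$$\rho(F)\le R_\eta(F)\le R_\eta(F^*)\le\rho(F^*)+C\delta^2/2 .$$
Take $\delta=\sqrt{2\epsilon/C}$.

**Part (ii).** Suppose the support of $\mu$ has at least $k$ points in $(0,1)$. Choose $0=u_0<\dots<u_k<u_{k+1}=1$ and compact intervals $J_j\subset(u_{j-1},u_j)$ with $\mu(J_j)>0$ for $1\le j\le k$. For $0<z_1<\dots<z_{k+1}<B$, put
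$$F_z=\sum_{j=1}^{k+1}(u_j-u_{j-1})\,\delta_{z_j}.$$
By the quantile formula, $\rho(F_z)$ is linear in $z$, with a positive coefficient on $z_{k+1}$. For small $d>0$, we can thus find $M=\Omega(d^{-k})$ vectors $z^i$ with a common risk $r$, whose first $k$ coordinates are $d$-separated in the $1$-norm.

The right derivative of $C_\alpha(F,\cdot)$ is $(F(t)-\alpha)/(1-\alpha)$. Hence there is $c>0$ such that
$$C_\alpha(F_z,t)\ge\mathrm{CVaR}_\alpha(F_z)+c|t-z_j|\qquad(\alpha\in J_j).$$
For all other $\alpha$, the inequality holds without the last term. Average over $i$, minimize over $t$, and integrate over $\alpha$. With $c'=c\min_j\mu(J_j)$, we obtain
$$\rho\Big(\sum_iw_iF_{z^i}\Big)\ge r+c'\min_{t\in\mathbb R^k}\sum_iw_i\sum_{j=1}^k|t_j-z^i_j| .$$
For each $t$, the inner sum is less than $d/2$ for at most one $i$. If $\max_iw_i\le1/2$, the right side is therefore at least $r+c'd/4$. Lemma 2 with $d=8\epsilon/c'$ gives $N_\rho(\epsilon)=\Omega(\epsilon^{-k})$. If the support is infinite, this holds for every $k$.

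Finally, suppose the support meets $(0,1)$ in exactly $\alpha_1,\dots,\alpha_k$. Then
$$\rho(F)=\min_{t\in[0,B]^k}\Big\{\mu(\{0\})\int z\,dF+\sum_{j=1}^k\mu(\{\alpha_j\})\,C_{\alpha_j}(F,t_j)\Big\}.$$
The expression in braces is an expected loss and is Lipschitz in $t$, uniformly in $F$. Querying it on a grid of $O(\epsilon^{-k})$ points and returning the best answer proves the upper bound. ∎

### 5.4 Proof of Theorem 4

Write $\rho^*=\rho(F^*)=\min_{F\in\mathcal F}\rho(F)$.

**Part (i).** Start with the interval $[0,B]$, which contains $\rho^*$. At its midpoint $t$, query $\ell(\cdot-t)$. If the answer has risk at most $t$, keep the lower half. Otherwise, (1) shows that $L_F(t)>0$ for all $F\in\mathcal F$, so $\rho^*>t$, and we keep the upper half. The best answer always has risk at most the upper endpoint. After $T$ calls, its excess risk is at most $B2^{-T}$.

**Part (ii).** A differentiable convex function has a continuous derivative. Let $\operatorname{osc}$ be the modulus of continuity of $\ell'$ on $[-B,B]$. For $t>\rho(F)$, put
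$$S_F(t)=\frac{-L_F(t)}{t-\rho(F)}.$$
This is the average of $\int\ell'(z-u)\,dF(z)$ over $u\in[\rho(F),t]$, and is non-increasing in $t$. Also, $L_F(B+1)\le\ell(-1)$. For $\rho(F)<t'\le t\le B$, it follows that
$$c_1:=\frac{|\ell(-1)|}{B+1}\le S_F(t)\le\ell'(B)=:c_2,\qquad S_F(t')-S_F(t)\le\operatorname{osc}(t-\rho(F)).\tag{6}$$

For the analysis, run Algorithm 1 for one additional step. Let $e_n=t_n-\rho^*$ and $d_n=t_n-t_{n+1}$. We may assume $e_n>0$ for $n\le T+1$, since otherwise the output is optimal. By optimality of $F_n$ for its query,
$$L_{F_n}(t_n)\le L_{F^*}(t_n)\le-c_1e_n .$$
Thus $d_n>0$ and $c_2d_n\ge c_1e_n$. In particular, $e_n\le B(1-c_1/c_2)^{n-1}$.

Put $s_n=S_{F_n}(t_n)$. The inequality $L_{F_n}(t_n)\le L_{F_{n+1}}(t_n)$ reads
$$s_nd_n\ge S_{F_{n+1}}(t_n)\,(d_n+d_{n+1}).$$
Together with (6), this gives
$$c_1\frac{d_{n+1}}{d_n}\le s_n-S_{F_{n+1}}(t_n)\le s_n-s_{n+1}+\operatorname{osc}(e_n).$$
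Summing over $n$, we get
$$\sum_{n=1}^T\frac{d_{n+1}}{d_n}\le W_T:=\frac1{c_1}\Big(c_2+\sum_{n=1}^T\operatorname{osc}\big(B(1-c_1/c_2)^{n-1}\big)\Big).$$
By the arithmetic–geometric mean inequality,
$$\rho(F_T)-\rho^*=e_{T+1}\le\frac{c_2}{c_1}d_{T+1}\le\frac{c_2B}{c_1}\Big(\frac{W_T}T\Big)^T .$$
The sequence $W_T$ does not depend on the instance. It is $o(T)$ in general, and is bounded when $\ell'$ is Hölder on $[-B,B]$. Both claims follow.

**A tree lemma.** Parts (iii) and (iv) use a common construction. We work with distributions in a fixed compact interval. A translation places them in $\mathcal P_B$ for all large $B$.

Fix an integer $T\ge1$ and $q\in(0,1/2]$. For a binary string $v$ of length $j\in\{1,\dots,T\}$, let $\bar v$ be $v$ with its last bit flipped, and put
$$t_v=-\sum_{i=1}^j(1+v_i)\,q^i .$$
Write $u\succ v$ if $u$ is a proper extension of $v$ of length at most $T$. Then
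$$-4q\le t_v<0,\qquad|t_v-t_{\bar v}|=q^j,\qquad q^T\le t_v-t_u\le4q^{j+1}\quad(u\succ v).\tag{7}$$
Suppose each $v$ is assigned a finite non-empty set $\mathcal F_v$ of distributions. Say that $v$ *blocks* $\phi$ if
$$\min_{F\in\mathcal F_v}\langle\phi,F\rangle\le\min_{F\in\mathcal F_u}\langle\phi,F\rangle\qquad\text{for every }u\succ v .$$
Strings of length $T$ block every query.

**Lemma 3.** *Suppose $\min_{F\in\mathcal F_v}\rho(F)=t_v$ for all $v$. Suppose also that, for all $v$ and $\phi$, at least one of $v,\bar v$ blocks $\phi$. Then $N_\rho(\epsilon)\ge T/3$ whenever $\epsilon<q^T$.*

*Proof.* Draw $\omega$ uniformly from $\{0,1\}^T$, and let $\mathcal F$ be the union of the sets $\mathcal F_v$ over the non-empty prefixes $v$ of $\omega$. The LMO breaks ties in favor of shorter prefixes, and then by a fixed order. If a prefix $v$ blocks $\phi$, the answer belongs to the set of $v$ or of a shorter prefix, and is determined by $v$ and $\phi$.

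Fix the random seed of an $n$-call reduction. After each query, reveal further bits of $\omega$, one at a time, until some revealed prefix blocks that query. The revealed bits determine all answers so far, and hence the next query. Each new bit is fair given the earlier bits, so it produces a blocking prefix with probability at least $1/2$. The expected total number of revealed bits is therefore at most $2n$.

By (7), no distribution attached to a proper prefix of $\omega$ is $\epsilon$-optimal. Success thus requires all $T$ bits to be revealed. By Markov's inequality, this has probability at most $2n/T$. ∎

**Part (iii).** For $\psi\in C_c^\infty(\mathbb R)$, the signed measure $\nu_\psi(dz)=-\psi'(z)\,dz$ has total mass zero. The function
$$A_\psi(t):=L_{\nu_\psi}(t)=\int\ell'(z)\,\psi(z+t)\,dz$$
is smooth, where $\ell'$ denotes the almost-everywhere derivative. Fix $\psi_2$ with $A_{\psi_2}(0)>0$.

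There is a $\psi_1$ for which $m:=-A_{\psi_1}/A_{\psi_2}$ satisfies $m'(0)\ne0$. Otherwise, with $a=-A_{\psi_2}'(0)/A_{\psi_2}(0)$, we would have $\int\ell'\psi'=-a\int\ell'\psi$ for every $\psi$. This says that $\ell''=a\ell'$ in the weak sense. Then $\ell'(z)=Ce^{az}$, with $C>0$ and $a\ge0$, and $\rho$ would be entropic.

Choose a compactly supported distribution $G$ with $L_G(0)=0$ that dominates a positive multiple of Lebesgue measure on the supports of $\psi_1$ and $\psi_2$. Since $\ell$ takes both signs, a suitable mixture of a uniform distribution and a point mass will do. Put $p=-L_G/A_{\psi_2}$ and
$$P(t,x)=G+x\,\nu_{\psi_1}+\big(p(t)+m(t)x\big)\,\nu_{\psi_2}.$$
Note that $p(0)=0$. After multiplying $\psi_1$ by a small positive constant, we can find $t_0,c_0,\Lambda>0$ such that, for $|t|,|t'|\le t_0$ and $|x|\le1$:

- $P(t,x)$ is a probability distribution;
- $p$ and $m$ are $\Lambda$-Lipschitz;
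- $|m(t)-m(t')|\ge c_0|t-t'|$.

Since $L_{P(t,x)}(t)=0$, the risk of $P(t,x)$ is $t$.

Let $q=c_0/(32\Lambda T)$, with $T$ large enough that $q\le\min\{1/2,t_0/4\}$. For $v$ of length $j$, set
$$x_j=1-\frac j{2T},\qquad\mathcal F_v=\{P(t_v,x_j),\,P(t_v,-x_j)\}.$$
Given $\phi$, write $\alpha=\langle\phi,\nu_{\psi_1}\rangle$ and $\gamma=\langle\phi,\nu_{\psi_2}\rangle$. Omitting the common term $\langle\phi,G\rangle$, the minimum expected loss over $\mathcal F_v$ is
$$\gamma p(t_v)-x_j|\alpha+\gamma m(t_v)|.$$
By (7), the minimum over $\mathcal F_u$ for $u\succ v$ is at least
$$\gamma p(t_v)-x_{j+1}|\alpha+\gamma m(t_v)|-8\Lambda|\gamma|q^{j+1}.$$
If $v$ does not block $\phi$, it follows that
$$|\alpha+\gamma m(t_v)|<16\Lambda T|\gamma|q^{j+1}=\tfrac12c_0|\gamma|q^j .$$
In particular, $\gamma\ne0$. If $\bar v$ also failed to block, we would get $|m(t_v)-m(t_{\bar v})|<c_0q^j$, a contradiction.

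Lemma 3 gives $N_\rho(\epsilon)\ge T/3$ whenever $\epsilon<(c_0/(32\Lambda T))^T$. This proves (iii).

**Part (iv).** Suppose the derivative of $\ell$ jumps by $\chi>0$ at $z_0$. By convexity,
$$\ell(z_0+d)+\ell(z_0-d)-2\ell(z_0)\ge\chi|d|.\tag{8}$$
Since $\ell(-1)<0<\ell(1)$, there is a distribution $G+\pi\delta_{z_0}$ with risk zero, where $\pi>0$ and $G$ consists of positive masses at $-1$ and $1$. Let $\nu=\delta_1-\delta_{-1}$, so that $L_\nu(0)>0$. Define
$$y(s,t)=-\frac{L_G(t)+\pi\,\ell(z_0+s-t)}{L_\nu(t)},\qquad P(s,t)=G+\pi\delta_{z_0+s}+y(s,t)\,\nu .$$
We have $y(0,0)=0$. For a small $t_0>0$ and $|s|,|t|\le t_0$, the measure $P(s,t)$ is therefore a distribution, and its risk is $t$. On this square, $y$ is $\Lambda$-Lipschitz in each variable for some $\Lambda$. It is also increasing in $t$, because moving mass from $-1$ to $1$ cannot lower the risk.

For $a,b\in[-t_0,t_0]$,
$$y(a,a)+y(b,b)-y(b,a)-y(a,b)=\pi\,\frac{\ell(z_0+b-a)-\ell(z_0)}{L_\nu(a)}+\pi\,\frac{\ell(z_0+a-b)-\ell(z_0)}{L_\nu(b)}.$$
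Replacing the last denominator by $L_\nu(a)$ changes the right side by $O(|a-b|^2)$. By (8), after decreasing $t_0$ there is $c>0$ such that
$$y(a,a)+y(b,b)-y(b,a)-y(a,b)\ge c|a-b|.\tag{9}$$

Take $q=\min\{1/2,\ t_0/4,\ c/(24\Lambda)\}$, which does not depend on $T$. Let $S_v$ be the set of numbers $t_\omega$, where $\omega$ has length $T$ and has $v$ as a prefix. Define
$$\mathcal F_v=\{P(s,t):\ s\in S_{\bar v},\ t\in\{t_v,0\}\}.$$
The least risk in $\mathcal F_v$ is $t_v$. For a query $\phi$, put $\gamma=\langle\phi,\nu\rangle$ and
$$\Phi(s,t)=\langle\phi,P(s,t)\rangle=\langle\phi,G\rangle+\pi\phi(z_0+s)+\gamma\,y(s,t).$$

Suppose that neither $v$ nor $\bar v$, of length $j$, blocks $\phi$. If $u\succ v$, then $S_{\bar u}\subset S_v$. So there exist $u\succ v$, $s\in S_v$ and $t\in\{t_u,0\}$ such that $P(s,t)$ strictly beats every member of $\mathcal F_v$. Likewise, there exist $u'\succ\bar v$, $s'\in S_{\bar v}$ and $t'\in\{t_{u'},0\}$ such that $P(s',t')$ strictly beats every member of $\mathcal F_{\bar v}$.

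If $\gamma\le0$, then $\Phi$ is non-increasing in its second argument, and
$$\Phi(s,0)\le\Phi(s,t)<\Phi(s',0)\le\Phi(s',t')<\Phi(s,0),$$
which is impossible.

If $\gamma>0$, then $\Phi(s,t_u)<\Phi(s',t_v)$ and $\Phi(s',t_{u'})<\Phi(s,t_{\bar v})$. Adding these inequalities and dividing by $\gamma$ gives
$$y(s,t_u)+y(s',t_{u'})<y(s',t_v)+y(s,t_{\bar v}).$$
By (7), $s$ and $t_u$ are within $4q^{j+1}$ of $a=t_v$. Similarly, $s'$ and $t_{u'}$ are within $4q^{j+1}$ of $b=t_{\bar v}$. Making these six substitutions shows that the left side of (9) is less than $24\Lambda q^{j+1}\le cq^j=c|a-b|$. This contradicts (9).

Lemma 3 now gives $N_\rho(\epsilon)\ge T/3$ whenever $\epsilon<q^T$, which proves (iv). ∎

## 6 Conclusions

Among continuous law-invariant convex risk measures, UBSR is characterized by the cost of minimizing it with a black-box learner. It needs at most logarithmically many calls, while every other risk measure needs $\Omega(\epsilon^{-1/2})$. Within the UBSR family, only the entropic risks need a bounded number of calls, and differentiability of the utility function decides whether bisection can be improved.

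These lower bounds concern reductions that work for arbitrary model classes and output a trained model or a mixture of trained models. They leave room for faster methods that exploit convexity of the class or average predictions, in the style of boosting [8, 17]. It remains open to classify $N_\rho^{\rm mix}$ for risk measures that are quasi-convex but not quasi-concave, where randomizing between models can help.
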